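# The Smallest RTD-Maximal Classes Have Two Concepts per Instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept class is RTD-maximal if adding any new concept increases its recursive teaching dimension (RTD). Over $m$ instances, the largest such classes of RTD $r$ have $\sum_{i=0}^r\binom mi$ concepts. This paper asks how small they can be. We prove that, for every fixed $r\ge2$, the minimum size is $(2+o(1))m$. Neither the order of growth nor the leading constant depends on $r$. The corresponding minimum for the VC-dimension, by contrast, is bounded independently of $m$.

The lower bound comes from a partition of the Boolean cube induced by a teaching plan. The upper bound comes from CNF formulas that have few solutions but imply almost no short clauses besides their own.

*Keywords:* recursive teaching dimension, maximal classes, Sauer's bound, saturation

## 1. Introduction

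Samei, Semukhin, Yang and Zilles (2014) proved that Sauer's bound holds for the recursive teaching dimension of Zilles et al. (2011): a class of RTD $r$ over $m$ instances has at most $\Phi_r(m)=\sum_{i=0}^r\binom mi$ concepts. They also introduced *RTD-maximal* classes, which cannot be enlarged without increasing their RTD. They showed that for $r=1$ every such class meets the bound. For $r=2$ and $m=5$, their computer search found one with 13 concepts, three fewer than the bound permits.

How far below the bound can an RTD-maximal class lie? Write $\mathrm{sat}(m,r)$ for the least size of an RTD-maximal class of RTD $r$ over $m$ instances. Samei et al. showed that these classes shatter every set of $r$ instances, which gives $\mathrm{sat}(m,r)\ge\log_2m$ for $r\ge2$. We know of no earlier work narrowing the gap between the orders $\log m$ and $m^r$.

Two analogies suggest opposite answers. The algebraic proof of Sauer's bound shows that the concepts of a class of RTD $r$ are linearly independent as functionals on polynomials of degree at most $r$. All maximal independent sets have size $\Phi_r(m)$. On the other hand, Frankl et al. (2020) constructed maximal classes of VC-dimension $r\ge2$ with at most $4^{r+1}$ concepts, for every $m\ge2r+2$. Numerical comparisons of the two parameters, such as the quadratic upper bound on RTD of Hu et al. (2017), do not decide the matter, since they do not preserve maximality.

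Our main result is that $\mathrm{sat}(m,r)=(2+o(1))m$ for every fixed $r\ge2$; see Table 1. Thus about $2m$ badly chosen concepts can exhaust a teaching budget that would accommodate $\Theta(m^r)$ concepts.

| Maximal classes of dimension $r$ | VC-dimension | RTD |
|---|---|---|
| Largest size | $\Phi_r(m)$ | $\Phi_r(m)$ |
| Smallest size, $r=1$ | $m+1$ | $m+1$ |
| Smallest size, fixed $r\ge2$ | $O(1)$ | $(2+o(1))m$ (Corollary 1) |

*Table 1: The main result alongside the known ones.*

There is also an interpretation in hypergraph bootstrap percolation. Suppose a vertex of $\{0,1\}^m$ becomes infected once it is the only healthy vertex of some subcube of dimension $m-r$. A set then infects the whole cube exactly when its complement has RTD at most $r$. Balogh et al. (2012) determined the least size of such a set. Our result says that the largest inclusion-minimal ones have $2^m-(2+o(1))m$ vertices. Morris (2009) and Riedl (2010) studied the analogous problem for the two-neighbour process.

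Section 3 proves the lower bound, with one case deferred to the appendix. Section 4 gives the constructions.

## 2. Preliminaries

Let $X$ be a set of $m$ instances. A *concept* is a function $X\to\{0,1\}$. We write $c^x$ for the concept obtained from $c$ by changing the label of $x$. A *literal* is a labeled example $e=(x,\ell)$, and $\neg e=(x,1-\ell)$. A *$k$-pattern* is a set of $k$ literals on distinct instances, which it is said to *mention*. A concept *satisfies* a pattern if it is consistent with it. Two patterns *contradict* each other if they contain opposite literals.

Let $m\ge r$. A class $C$ has $\mathrm{RTD}(C)\le r$ if and only if there is a *teaching plan* $((c_1,Q_1),\dots,(c_n,Q_n))$ listing its concepts, where $Q_i$ is an $r$-pattern satisfied by $c_i$ and by no $c_j$ with $j>i$. (Shorter teaching sets can be padded.)

Call a nonempty class *blocking* if no $r$-pattern is satisfied by exactly one of its members. Then $\mathrm{RTD}(C)>r$ if and only if $C$ has a blocking subclass.

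**Proposition 1.** (Samei et al., 2014) *A class of RTD at most $r$ over $m$ instances has at most $\Phi_r(m)$ concepts.*

An *$r$-CNF* is a conjunction of clauses, each with $r$ literals on distinct variables. We identify variables with instances and solutions with concepts. A formula *misses* a pattern if none of its solutions satisfies that pattern.

An *$s$-fold lift* of a loopless multigraph replaces each vertex by $s$ copies and each edge by a perfect matching between the copies of its ends. We need the following standard fact.

**Proposition 2.** *For all $d$ and $g$ there is an $s$ such that every loopless multigraph of maximum degree at most $d$ has an $s$-fold lift that is simple and has girth greater than $g$.*

*Proof.* Take a $2d$-regular bipartite graph $H$ of girth greater than $g$, for example the bipartite double cover of a graph of Erdős and Sachs (1963). Split it into perfect matchings $M_1,\dots,M_{2d}$. Properly colour the edges of the multigraph with $2d$ colours. For each edge $uv$ of colour $i$ and each vertex $h$ of $H$, join $(u,h)$ to $(v,M_i(h))$. A cycle in this lift projects to a non-backtracking closed walk in $H$. ∎

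## 3. A lower bound on the size of RTD-maximal classes

The goal of this section is the following bound.

**Theorem 1.** *For all $m\ge r\ge2$, we have $\mathrm{sat}(m,r)\ge2m-4r^2$.*

### 3.1. The chain of a teaching plan

Let $\tau$ map the set of all concepts on $X$ onto $\{1,\dots,n\}$. We call $i$ a *step* and $K_i=\tau^{-1}(i)$ its *block*. An $r$-pattern *ends at* $i$ if $i$ is the largest value of $\tau$ on the concepts satisfying it.

**Definition 1.** The map $\tau$ is an *$r$-chain of length $n$* if some $r$-pattern ends at every step, and every $r$-pattern ending at $i$ is satisfied by all of $K_i$.

**Lemma 1.** *If $C$ is RTD-maximal with $\mathrm{RTD}(C)=r$, then there is an $r$-chain of length $|C|$ on $X$.*

*Proof.* Take a teaching plan as above. Every concept satisfies some $Q_i$, since otherwise it could be appended to the plan. Let $\tau(c)$ be the first such $i$. Then $K_i\cap C=\{c_i\}$, and $Q_i$ ends at $i$.

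Suppose $Q$ ends at $i$ but is not satisfied by all of $K_i$. Choose $c\in K_i$ so that exactly one of $c,c_i$ satisfies $Q$. At position $i$ of the plan, teach that one with $Q$ and then the other with $Q_i$. This is a plan for $C\cup\{c\}$, contrary to maximality. ∎

Fix an $r$-chain with $m>r\ge2$. Let $E_i$ be the set of instances mentioned by *every* pattern ending at $i$. Thus $|E_i|\le r$.

The following terms refer to a fixed instance $x$. Step $i$ is an *$x$-step* if $x\in E_i$. The label of $x$ is then constant on $K_i$, and we call $i$ a *0-step* or a *1-step* accordingly. For an $x$-step $i$, let $L_i$ be the set of literals outside $x$ that hold throughout $K_i$. Let $F_i\subseteq L_i$ consist of those on $E_i\setminus\{x\}$. Note that $|L_i|\ge r-1$.

Two $x$-steps are *linked* if they have the form $\tau(c),\tau(c^x)$. An $x$-step belonging to no such pair is *unlinked*. The instance $x$ is *linked* if it has a linked pair of steps.

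**Lemma 2.**

(i) *If $\tau(c)<\tau(c')$, then every pattern ending at $\tau(c)$ mentions an instance on which $c$ and $c'$ differ.*

(ii) *Let $P$ be an $(r-1)$-pattern that does not mention $x$ and contradicts $L_j$ for every 0-step $j$. Then $P\cup\{(x,1)\}$ ends at an unlinked 1-step $i$, and $F_i\subseteq P\subseteq L_i$. The same holds with 0 and 1 exchanged.*

(iii) *If $Q$ and $Q'$ end at two $x$-steps linked to each other, then together they mention more than $r$ instances besides $x$.*

*Proof.* (i) Such a pattern is satisfied by $c$ but not by $c'$.

(ii) Let the pattern end at $i$, and take any $c\in K_i$. Then $c^x\notin K_i$. Since $c^x$ satisfies $P\cup\{(x,0)\}$, the step $\tau(c^x)$ is not an $x$-step. By (i), $\tau(c^x)>i$, and by (i) again, $x\in E_i$. As $c$ was arbitrary, $i$ is unlinked. The inclusions follow from the definitions.

(iii) Let the steps be $\tau(c^x)<\tau(c)$. If the claim fails, there is an $r$-pattern satisfied by $c$ that avoids $x$ and mentions all other instances of $Q$ and $Q'$. Every concept satisfying it satisfies $Q$ or $Q'$, so it ends at $\tau(c)$. This contradicts $x\in E_{\tau(c)}$. ∎

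An instance that is not linked can be removed, much as in the variable elimination of Davis and Putnam (1960).

**Lemma 3.** *If $x$ is not linked, then there is an $r$-chain on $X\setminus\{x\}$ of length at most $n-2$.*

*Proof.* Give each concept on $X\setminus\{x\}$ the larger of the $\tau$-values of its two extensions. Patterns avoiding $x$ end where they did before, and each new block lies in the projection of the old one.

If $\tau(c)$ is an $x$-step, then $\tau(c^x)$ is not, so $\tau(c^x)>\tau(c)$ by Lemma 2(i). Thus the $x$-steps disappear. At every other step, some pattern avoiding $x$ ends. After renumbering, we have an $r$-chain.

It remains to find two $x$-steps. If both labels occur, we are done. If there is, say, no 0-step, apply Lemma 2(ii) to two patterns that contradict each other. ∎

### 3.2. Counting the steps

Define the *weight* of $x$ by $w(x)=\sum_{i:\,x\in E_i}1/|E_i|$. Then $\sum_xw(x)\le n$.

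**Lemma 4.** *If $r\ge4$, $m>2r^2$ and $x$ is linked, then $w(x)\ge2$.*

*Proof.* We may assume that there are at most $2r-1$ $x$-steps and, by symmetry, that the number $b$ of 0-steps is at most $r-1$. Choose $(r-1)$-patterns $B_1,\dots,B_b$, one inside the set $L_j$ of each 0-step. Let $I$ be the set of unlinked 1-steps, and put $k_i=|E_i|$ and $\alpha=\sum_{i\in I}1/k_i$. There is also a linked 1-step, so
$$w(x)\ge\alpha+\frac{b+1}{r}.\tag{1}$$

Since $m>2r^2$, some instance $y\ne x$ occurs in no $B_j$ and in no $E_i$ with $i\in I$. Choose a concept $z$ on $X\setminus\{x\}$ uniformly at random. Let $N(z)$ count the $i\in I$ for which $z$ satisfies $F_i$. Then
$$\mathbf E N=\sum_{i\in I}2^{1-k_i}\le\alpha.$$

Call $z$ *good* if it satisfies no $B_j$. A good $z$ has $r-1$ literals that together contradict every $B_j$, so $N(z)\ge1$ by Lemma 2(ii). If $r-2$ of its literals suffice, then $N(z)\ge2$. Indeed, we can choose these literals to avoid $y$ and add either $(y,0)$ or $(y,1)$. This gives two different steps in $I$, and $z$ satisfies both of their sets $F_i$.

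*Case 1: $b\le r-2$.* Here $N(z)\ge2$ for every good $z$. Hence $\alpha\ge2(1-b2^{1-r})\ge2-b/r$, and (1) finishes the proof.

In the remaining cases $b=r-1$, so it suffices to show that $\alpha\ge1$.

*Case 2: two of the $B_j$ share a literal $e$.* Here $N(z)\ge2$ for every good $z$ satisfying $\neg e$. Therefore
$$\alpha\ge\bigl(1-(r-1)2^{1-r}\bigr)+\bigl(\tfrac12-(r-3)2^{1-r}\bigr)\ge1.$$

*Case 3: the $B_j$ are pairwise disjoint as sets of literals.* Independently pick a uniformly random literal from each $B_j$ and negate it. The $b^2$ available literals contain at most $b^2/2$ opposite pairs, each picked with probability at most $b^{-2}$. So with probability at least $1/2$ we obtain an $(r-1)$-pattern. By Lemma 2(ii), that pattern contains $F_i$ for some $i\in I$. A given $F_i$ is contained in the chosen set with probability at most $b^{1-k_i}$. As $b\ge3$,
$$\sum_{i\in I}3^{1-k_i}\ge\tfrac12 .$$
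If $\alpha<1$, then no $k_i$ equals 1 and at most one equals 2. Since $3^{1-k}\le1/(3k)$ for $k\ge3$, the sum is then at most $\alpha/3+1/6<1/2$, a contradiction. ∎

For $r=3$, parity constraints on three instances require a separate count. The next lemma is proved in the appendix.

**Lemma 5.** *If $r=3$, $m>18$ and every instance is linked, then $n\ge2m$.*

*Proof of Theorem 1.* By Lemma 1, it suffices to show that every $r$-chain has length $n\ge2m-4r^2$. We use induction on $m$, the claim being trivial for $m\le2r^2$. If some instance is not linked, apply Lemma 3. By Lemma 2(iii), this always happens when $r=2$. If every instance is linked, Lemma 4 or Lemma 5 gives $n\ge2m$. ∎

## 4. Small RTD-maximal classes

### 4.1. Classes of RTD 2

Samei et al. (2014) and Frankl et al. (2020) obtain new maximal classes for the VC-dimension by duplicating instances. For RTD 2, duplication can be arranged to cost two concepts each time.

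**Theorem 2.** *For all $m\ge5$, we have $\mathrm{sat}(m,2)\le2m+3$.*

*Proof.* We maintain an RTD-maximal class $C$ of RTD 2, a concept $b\in C$, distinct patterns $A,B$ on one pair of instances, and a pattern $P$ on a disjoint pair. They have two properties:

- $b$ is the only concept of $C$ satisfying $B$;
- in $C\setminus\{b\}$, the patterns $A$ and $P$ are each satisfied at least once, and every 2-pattern other than $A,B,P$ at least twice.

We start with the RTD-maximal class in Table 8 of Samei et al. (2014):

00111, 11111, 01011, 01010, 01101, 01100, 01110, 10001, 10101, 10000, 10010, 10100, 10110.

Inspection shows that we can take $b=11111$, with $A$ given by $x_1=x_2=0$, $B$ by $x_1=x_2=1$, and $P$ by $x_4=x_5=1$.

For the inductive step, choose $x$ outside both pairs and add a duplicate instance $x'$. Let $A'$ and $B'$ be the two patterns giving $x,x'$ different labels. Add concepts $a',b'$ that both satisfy $A\cup P$, and that satisfy $A'$ and $B'$, respectively. They can be taught first, so the RTD remains 2.

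Consider any further concept $c$. If $c(x)=c(x')$, the maximality of $C$ supplies a blocking subclass. Otherwise, let $d\in\{a',b'\}$ agree with $c$ on $x,x'$. Take $(C\setminus\{b\})\cup\{c,d\}$, and include $b$ if $c$ satisfies $B$. This class is blocking.

The new class is therefore RTD-maximal. It has the two properties with $(b',A',B',B)$ in place of $(b,A,B,P)$. ∎

### 4.2. From formulas to maximal classes

From now on, $r\ge3$ is fixed. The next lemma reduces our task to constructing a formula with few solutions and few missed patterns.

**Lemma 6.** *Let $n$ be sufficiently large in terms of $r$. Suppose an $r$-CNF on $Y$ has at most $n$ solutions, misses no $(r-1)$-pattern, and misses at most $M$ $r$-patterns. Then, for $rn^2\le k\le2rn^2$,*
$$\mathrm{sat}(|Y|+k,r)\le M+n\Phi_r(k).$$

*Proof.* Let $U$ be the set of solutions and $\mathcal F$ the set of missed $r$-patterns. Take a set $Z$ of $k$ new instances containing disjoint $r$-sets $Z_1,\dots,Z_{n^2}$. Let $R_j$ be the all-one pattern on $Z_j$, and put $Z_{n^2+1}=\emptyset$.

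We first construct $D=\{d_1,\dots,d_{n^2}\}$. On $Y$, use every member of $U$ at least $n$ times, and use nothing else. Let $d_j$ be all-one on $Z_j\cup Z_{j+1}$. On each other $Z_i$, choose a uniformly random string that is not all-one. On the rest of $Z$, choose uniformly random labels. All choices are independent. The pairs $(d_j,R_j)$ form a teaching plan.

Fix $u\in U$ and a pattern $P$ on $Z$ with at most $r$ literals, different from every $R_j$. At least $n-2r$ of the concepts extending $u$ satisfy $P$ independently, each with probability at least $2^{-r^2}$. There are only polynomially many pairs $(u,P)$. For large $n$, we can therefore fix $D$ so that every such pair is realized twice. Also, $R_j$ is satisfied by $d_{j-1}$ and $d_j$ for $j>1$. Since the formula misses no pattern shorter than $r$, we obtain:

(2) Every $r$-pattern outside $\mathcal F\cup\{R_1\}$ is satisfied at least twice in $D$.

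Call a class *peelable* if it has a teaching plan using only patterns in $\mathcal F$. Among the peelable classes whose concepts are all-one on $Z$, let $W$ be inclusion-maximal. Then $|W|\le M$. The concepts of a peelable class have distinct restrictions to $Y$, and their labels on $Z$ are irrelevant. Hence $W\cup\{c\}$ is not peelable for any $c\notin W$.

Teaching $W$ first shows that $\mathrm{RTD}(W\cup D)\le r$. Extend $W\cup D$ to a class $C$ that is inclusion-maximal subject to $\mathrm{RTD}(C)\le r$. Every $(r-1)$-pattern extends to a pattern covered by (2), by adding a label 0 on $Z$. So $\mathrm{RTD}(D)=r$, and $C$ is RTD-maximal of RTD $r$.

Suppose $c\in C\setminus W$ and $c|_Y\notin U$. As $W\cup\{c\}$ is not peelable, it has a nonempty subclass $W'$ in which no pattern of $\mathcal F$ is satisfied exactly once. Since $c$ satisfies some pattern of $\mathcal F$, the class $W'$ contains a member of $W$. That member and $d_1$ both satisfy $R_1$. By (2), $D\cup W'$ is blocking, a contradiction.

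Thus every concept in $C\setminus W$ extends some $u\in U$. Those extending a given $u$ form a class of RTD at most $r$ on $Z$. By Proposition 1, there are at most $\Phi_r(k)$ of them. ∎

### 4.3. A formula with two clauses per variable

Suppose some variables of a formula are designated as *ports*. A solution is *rigid* if no other solution agrees with it on all ports. Following Paturi et al. (1999), a clause is *critical* for a variable under an assignment if that variable supplies its only true literal.

**Lemma 7.** *For every $\varepsilon>0$ there is an $r$-CNF $\Gamma$ with $t$ variables, at most $2t$ clauses and at most $\varepsilon t$ ports, for some $t$, with the following properties. Every clause contains a non-port. Every pattern with at most $r$ literals, other than the negation of a clause, is satisfied by a rigid solution.*

*Proof.* Choose $p\ge2$ with $2/(p+1)\le\varepsilon$. The variables form layers $0,\dots,p$ of equal size, and layers $0$ and $p$ are the ports. Each $x$ in a layer $j\ge1$ is the *head* of two clauses,
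$$A_0(x)=\neg x\vee y_1\vee\dots\vee y_{r-1},\qquad A_1(x)=x\vee\neg y'_1\vee\dots\vee\neg y'_{r-1},$$
whose *body* variables lie in layer $j-1$. Call them a 0-clause and a 1-clause. Each variable below layer $p$ lies in $r-1$ bodies of each kind. Thus each literal of a non-port occurs in exactly $r$ clauses.

The variable–clause incidence graph can have arbitrarily large girth. To see this, apply Proposition 2 to the multigraph with one variable per layer, in which each clause is joined to its body variable by $r-1$ parallel edges.

It suffices to treat an $r$-pattern $P$ that is not a negated clause, since every shorter pattern extends to one. Put $\rho=6p+4$. Start with the variables of $P$ as isolated vertices. While two components are at distance at most $2\rho+1$ in the incidence graph, join a closest pair by a shortest path. This gives a forest $T$ of size bounded in terms of $r$ and $p$, whose leaves are variables of $P$. For sufficiently large girth, its $\rho$-neighbourhood induces a forest $T^+$, each component of which contains just one component of $T$.

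*Assigning the core.* The *core* consists of the variables in $T$ and the variables of the clauses in $T$. We assign it so that $P$ and the clauses in $T$ are satisfied, and so that:

(3) The true literal of each core non-port occurs in a clause outside $T$.

Condition (3) is automatic for a variable lying in fewer than $r$ clauses of $T$, and in particular for the variables of $P$. All degrees in $T$ are at most $r$. If one equals $r$, all others are at most 2. A non-port of degree $r$ still has a clause outside $T$, so we can choose its value to meet (3).

A clause of degree $r$ in $T$ is either satisfied by $P$ or has a variable outside $P$, which we use to satisfy it. Every other clause in $T$ has a variable outside $T$. That variable lies in no other clause of $T$, and we use it to satisfy the clause. The remaining core values are arbitrary.

*Extending the assignment.* For each core variable $y$ and each clause $A\notin T$ containing it, apply the following rules.

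(a) If $y=1$ and $A$ is a 0-clause, set one further variable $v$ of $A$ to 1. Take the head if $y$ is in the body, and any body variable otherwise. Then apply (a) to $v$ and each of its other 0-clauses.

(b) If $A$ is a 1-clause in which the literal of $y$ is true, assign the other variables so that their literals are false. Apply (a) to each of these variables that receives 1, and to each of its 0-clauses.

All variables left unassigned receive 0.

A path of applications of (a) first descends through the layers and then only ascends. So the rules stay within distance $4p+3$ of $T$. They move outward in the forest $T^+$ and therefore never conflict.

A clause treated by (a) is critical for its body variable of value 1. A clause treated by (b) is critical for $y$. Every other 0-clause outside $T$ has all its variables equal to 0, and so is critical for its head. Every other 1-clause outside $T$ contains at most one variable of value 1, because $T^+$ is a forest. It is satisfied since $r-1\ge2$. We have thus obtained a solution.

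*Rigidity.* Every non-port has a critical clause. For a core variable, use (3). For a non-core variable of value 1, use a 0-clause having it in the body. For a non-core variable $v$ of value 0, use $A_0(v)$. Fix these choices.

Suppose a different solution has the same port values. Whenever it differs from ours at $v$, it also differs at another variable of the critical clause of $v$. Following these differences yields a cycle in the incidence graph, since distinct variables have distinct critical clauses.

From a non-core variable of value 0, this cycle descends one layer. Hence every variable on it is within distance $2p$ of a core variable or a variable of value 1. The cycle therefore lies in the forest $T^+$, which is impossible. ∎

### 4.4. Reducing the number of solutions

We shall combine many copies of $\Gamma$ and control their ports with only logarithmically many variables. The control mechanism uses the parity constraints of Tseitin (1968).

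A *selector* has an even number $V\ge r$ of *values*. They are the vertices of an $(r-1)$-regular, $(r-1)$-edge-connected graph (Harary, 1962). There is a variable for each edge, and there are $q$ *flag* variables for each value, where $q\in\{r-2,r-1\}$.

A value is *defective* if its incident edge variables have odd sum, except that for one fixed value this convention is reversed. The number of defective values is always odd. The selector's clauses, each of width $r$, say that every flag of a defective value is 1. A value is *on* if all its flags are 1. Thus some value is on in every solution.

**Lemma 8.** *Let $P$ be a pattern on a selector.*

(i) *Suppose $|P|\le r-2$ and $P$ does not set all flags of any value to 1. Then any value whose flags are not mentioned can be the only value on in a solution satisfying $P$.*

(ii) *If $P$ consists of the flags of one value, all set to 1, then that value can be the only one on.*

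(iii) *If $|P|=r-1$, some solution satisfies $P$. If also $q=r-1$, it can be chosen with only one value on.*

*Proof.* In a connected graph, the edge variables can realize any prescribed vertex parities with even sum. After fixing at most $r-2$ edges, we can therefore make any chosen value the only defective one. Set its flags to 1 and all other unmentioned flags to 0. This proves all the claims unless $P$ consists of $r-1$ edge literals.

In that case, the remaining edges form at most two components. Exactly one component must contain an odd number of defective values. So again we can have exactly one defective value. ∎

**Theorem 3.** *For every fixed $r\ge3$, we have $\mathrm{sat}(m,r)\le(2+o(1))m$.*

*Proof.* Put $V=2r^2$. Let $a$ be the number of variables in a selector with $V$ values and $q=r-2$, and put $\Delta=2^{(2r+3)a}$. These constants depend only on $r$. Fix $\varepsilon>0$ and take $\Gamma$ from Lemma 7. Implied constants below may depend on $r$ and $\varepsilon$.

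*The formula.* For a large integer $\lambda$, let $h=1+\lceil\log_\Delta\lambda\rceil$. Take a rooted tree with $\lambda$ leaves at depth $h$, and with $\lceil\lambda/\Delta^j\rceil$ nodes at depth $h-1-j$ for $0\le j<h$. Each leaf is an only child, and each node has at most $\Delta$ children. There are at most $4\lambda$ nodes.

Replace each edge by $V$ parallel edges labeled $1,\dots,V$. By Proposition 2, take an $s$-fold lift of girth greater than 8, where $s$ depends only on $r$. Call its vertices *sites*. A site $u$ at depth $d\ge1$ has parents $\pi_1(u),\dots,\pi_V(u)$ at depth $d-1$. Each map $\pi_i$ is at most $\Delta$-to-one, and is injective on depth $h$.

Each site at depth $h$ carries a copy of $\Gamma$. Every other site carries only a copy of its port variables. We add two kinds of selectors.

- Each depth $d\ge1$ has a *level selector* with $V$ values and $q=r-2$. Further clauses say that, if value $i$ is on, every port of every site $u$ at depth $d$ equals the corresponding port of $\pi_i(u)$.
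- Each site at depth 0 has a *base selector* with $q=r-1$. Its values are labeled by the rigid solutions of $\Gamma$, each used at least $r$ times. Further clauses say that, if a value is on, the ports of the site agree with its label. We regard the variables of this selector as belonging to the site.

All clauses have width $r$. By induction on depth, the selector variables determine the ports at every site, and these are the ports of a rigid solution. They therefore determine the entire solution. The number of solutions is at most $2^{ah+O(1)}=O(\lambda^{1/(2r+3)})$.

*The missed patterns.* We claim that every missed $r$-pattern is of one of three types.

1. It lies within one level selector, or within one site at depth 0.
2. It negates a clause in a copy of $\Gamma$.
3. It consists of the flags of a value $i$ at some depth $d\ge1$, all set to 1, and opposite literals on corresponding ports of two sites $u\ne u'$. Here $u$ has depth $d$, and $\pi_i(u)$ equals $u'$ or $\pi_i(u')$.

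Let $P$ be an $r$-pattern of none of these types. If one level selector contains $r-1$ of its literals, give all sites the same rigid solution. All port equalities then hold regardless of the level selectors. Lemmas 7 and 8 let us choose that solution and the selectors so as to satisfy $P$.

Otherwise, every level selector contains at most $r-2$ literals of $P$. Call a depth *forced* if $P$ sets all flags of one of its values to 1. By Lemma 8, this value can be the only one on. At an unforced depth, we have at least $V-r$ choices for the only value on.

Place a token on each site mentioned by $P$, carrying that site's literals. For $d=h,\dots,1$, choose the value $i$ that is on at depth $d$, and move all tokens at that depth along $\pi_i$.

If no tokens collide, we can satisfy $P$. At each base site, choose a rigid solution satisfying the arriving literals on $\Gamma$, select it using Lemma 8(i), and copy it to all sites that map to this base site. If a token carries $r-1$ literals of a base selector, it carries nothing else, and we use Lemma 8(iii) instead.

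At any depth, two tokens at distinct sites collide for at most one choice of $i$, by the girth condition. Since $V-r>\binom r2$, collisions can be avoided at unforced depths. If there are a forced depth and at least two tokens, then there are exactly one forced depth $d$ and exactly two tokens, each carrying one literal. Let $i$ be the forced value.

Suppose a token starts deeper than $d$, and let $u$ be its position at depth $d+1$. At most one choice $j$ at that depth causes a collision during the moves $\pi_j,\pi_i$. Indeed, if the other token is also at depth $d+1$, each bad choice gives a path of length 2 or 4 between the tokens, starting with edge $j$. Otherwise, each bad choice gives a path of length 2 from $u$ to one fixed site. Two bad choices would create a cycle of length at most 8. So the collision can again be avoided.

Finally, suppose both tokens start at depth at most $d$ and collide in the forced move. They do not both start at depth $h$, where $\pi_i$ is injective. Hence one of their literals is on a port or on a base selector. As $P$ is not of type 3, they are not opposite literals of the same variable of $\Gamma$. Lemmas 7 and 8(i) let us satisfy both at their common base site. This proves the claim.

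No $(r-1)$-pattern is missed. We can add to it a literal on a non-port of an unmentioned site at depth $h$, and the result is of none of the three types.

*The count.* There are $O(\log\lambda)$ patterns of type 1, at most $2s\lambda t$ of type 2, and at most $4s\lambda\cdot V\cdot\Delta\cdot2\varepsilon t$ of type 3. The variable set $Y$ has at least $s\lambda t$ elements. The number of missed $r$-patterns is therefore at most
$$(2+8V\Delta\varepsilon)|Y|+O(\log\lambda).$$

Given a large $m$, put $n=\lceil m^{1/(2r+2)}\rceil$, and choose the largest $\lambda$ with $|Y|\le m-rn^2$. Increasing $\lambda$ by one adds $O(\log\lambda)$ variables, so $k=m-|Y|$ lies between $rn^2$ and $2rn^2$. The formula has at most $n$ solutions, and $n\Phi_r(k)=O(n^{2r+1})=o(m)$. Lemma 6 gives
$$\mathrm{sat}(m,r)\le(2+8V\Delta\varepsilon+o(1))m.$$
Since $V$ and $\Delta$ do not depend on $\varepsilon$, the theorem follows. ∎

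Theorems 1, 2 and 3 together give the main result.

**Corollary 1.** *For every fixed $r\ge2$, the smallest RTD-maximal class of RTD $r$ over $m$ instances has $(2+o(1))m$ concepts.*

## 5. Conclusions

For RTD 1, maximality forces equality in Sauer's bound. For every larger fixed RTD, it forces asymptotically two concepts per instance and no more. The same count underlies both bounds for large $r$. In the construction, almost every literal occurs in $r$ clauses of width $r$. In the lower bound, a literal belonging to fewer steps forces extra weight onto its negation, or allows its instance to be removed.

For $r=2$, our bounds differ by an additive constant. For $r\ge3$, we have not determined the error term, and it remains open whether $\mathrm{sat}(m,r)-2m$ is bounded for fixed $r$. It would also be interesting to know how fast $r$ may grow with $m$ before the leading constant changes.

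## Appendix: The lower bound for RTD 3

We prove Lemma 5, so assume that $r=3$, $m>18$ and every instance is linked. Give each step a budget of 6 units. We shall distribute at least 12 units to each instance.

Initially, step $i$ pays 2 units to each member of $E_i$, except that it pays 4 if $|E_i|=1$. An instance is *poor* if it initially receives at most 10.

**Lemma 9.** *Let $x$ be poor. After exchanging its labels if necessary, $x$ has exactly two 0-steps and three 1-steps, all with $|E_i|\ge2$. Moreover, there are instances $y,z$ such that:*

(i) *the four patterns of one parity on $\{x,y,z\}$ end at four different $x$-steps;*

(ii) *the two 0-steps have $E_i=\{x,y,z\}$;*

(iii) *no pattern ending at the fifth $x$-step mentions $y$ or $z$.*

*Proof.* There are at most five $x$-steps. Assume there are no more 0-steps than 1-steps, so there are at most two 0-steps. Each label has a linked step. Applying Lemma 2(ii) with both literals of a fresh instance gives:

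(4) If a literal $e$ contradicts $L_j$ for every 0-step $j$, then two unlinked 1-steps have $F_i\subseteq\{e\}$.

There is at most one unlinked 0-step. So, by the symmetric form of (4), no literal belongs to the sets $L_i$ of all 1-steps.

Suppose there is only one 0-step $j$. Apply (4) to the negations of two literals of $L_j$. The resulting unlinked steps pay at least 8, since a step arising twice has $F_i=\emptyset$ and pays 4. The linked steps pay at least 4 more, a contradiction.

Thus there are two 0-steps, and the unlinked 1-steps pay at most 4 in total. Let $S_1,S_2$ be the sets obtained by negating the literals in the sets $L_j$ of the two 0-steps.

Suppose $e\in S_1\cap S_2$. By (4), there are exactly two unlinked 1-steps, both with $F_i=\{e\}$. By (4) and Lemma 2(ii), every literal of $S_1\setminus\{e\}$ must then be opposite to every literal of $S_2\setminus\{e\}$. Hence $S_1=\{e,f\}$ and $S_2=\{e,\neg f\}$.

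The later 0-step $j$ is now the largest value of $\tau$ on the concepts satisfying $\{(x,0),\neg e\}$. Extend this pattern by a literal of some $c\in K_j$ on a fourth instance. The extension ends at $j$, which contradicts $|L_j|=2$. Therefore $S_1\cap S_2=\emptyset$.

Let $H$ be the bipartite graph on $S_1\cup S_2$ that joins non-opposite literals. It is a complete bipartite graph minus a matching, so it has two disjoint edges and no isolated vertex. Lemma 2(ii) assigns each edge $P$ to an unlinked 1-step $i$ with $F_i\subseteq P\subseteq L_i$.

If there were only two 1-steps, the single unlinked one would have $F_i=\emptyset$ and pay 4. The sets $L_i$ of the two 1-steps would be disjoint, so by symmetry an unlinked 0-step would also pay 4. This is impossible. Hence there are three 1-steps, and all five steps pay exactly 2. Exactly two 1-steps are unlinked, and the edges assigned to each form a star.

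Suppose $H$ is connected. Then the two stars share a vertex $e$. Take a pattern $Q$ ending at the linked 1-step, and a literal $u\ne\neg e$ of $Q$ outside $x$. We have $u\ne e$, since no literal is common to all three sets $L_i$. By Lemma 2(ii), $\{(x,0),\neg e,\neg u\}$ ends at the unique unlinked 0-step. Say this step corresponds to $S_1$. Then $u\in S_1$, and we may assume that $u$ lies in the first star.

Let $u'\in S_2$ lie in the second star. If $u'\ne\neg u$, the same argument applied to $\{\neg u,\neg u'\}$ gives $u'\in S_1$, which is impossible. So $\neg u$ is the only vertex of $S_2$ in the second star. All edges avoiding $\neg u$ lie in the first star, which forces $|S_2|=2$. The pattern ending at the linked 0-step therefore contains $u$, as does $Q$. This contradicts Lemma 2(iii).

Thus $H$ is disconnected, which means that $S_1=\{f,g\}$ and $S_2=\{\neg f,\neg g\}$. Let $y,z$ be the instances of $f,g$. The two 0-steps and the two edges of $H$ give (i) and (ii). The fifth step is linked to a 0-step, so Lemma 2(iii) gives (iii). ∎

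*Proof of Lemma 5.* Call $\{x,y,z\}$ in Lemma 9 a *triple*, and the four steps in (i) its *parity steps*. By (ii) and (iii), a poor instance belongs to exactly one triple, and all poor members of a triple define the same parity steps. Different triples have no common parity step, because every pattern ending at such a step mentions the poor instance defining it.

Choose a poor *leader* in each triple, and call the other two members *followers*. Reassign the 24 units of its parity steps, giving 12 to the leader and 6 to each follower. Instances outside all triples lose nothing. Leaders now have enough, as do followers in two or more triples. Each remaining follower is called *private*, and needs 6 units from non-parity steps.

Let $y$ be a private follower with leader $x$. A non-parity step $i$ *serves* $y$ if $x\notin E_i$ and every pattern ending at $i$ mentions $x$ or $y$. If $y\in E_i$, this step already pays $y$ at least 2. Otherwise, let it pay $y$ one extra unit.

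*The extra payments are affordable.* The pairs consisting of a leader and one of its private followers form a graph whose components are paths with at most two edges.

- If $|E_i|=3$, only one pattern ends at $i$, and no extra payment occurs.
- If $|E_i|=2$, at least two different third instances occur in the patterns ending at $i$. At most one pair qualifies.
- If $|E_i|=1$, deleting the common instance from these patterns leaves a graph that is a triangle or has two disjoint edges. Its two-element vertex covers are edges of one triangle or of one 4-cycle. At most two pairs qualify.
- If $E_i=\emptyset$, at most six pairs meet a given pattern.

Each case fits the unused budget.

*What a private follower receives.* Normalize the labels of $x$ as in Lemma 9. Let $\kappa\le2$ be the number of its parity steps with $E_i=\{x,y\}$. We show that $y$ receives at least $5-\kappa$ from non-parity steps.

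Since $y$ is linked, it has a step other than the parity steps of its triple, whose blocks all have the same parity. By Lemma 9(iii), this step serves $y$, and it pays at least 2. It therefore suffices to find $4-\kappa$ steps serving $y$.

At each step serving $y$, some pattern avoiding $x$ ends. So $y$, and also some instance outside the triple, is constant on its block. For $\beta\in\{0,1\}$, let $J_\beta$ be the set of steps serving $y$ whose block contains a concept with $(x,y)=(0,\beta)$. Let $J'_\beta$ be the set of steps at which a pattern
$$\{(x,1),(y,1-\beta),e\}$$
ends, where $e$ is a literal outside the triple that is false on every $K_j$ with $j\in J_\beta$. The four sets $J_0,J_1,J'_0,J'_1$ are pairwise disjoint. If $|J_\beta|=1$, a suitable $e$ exists. If $J_\beta=\emptyset$, two opposite choices of $e$ give different steps. Thus $|J_\beta|+|J'_\beta|\ge2$.

Take $i\in J'_\beta$, with its literal $e$. If $i$ is an $x$-step, Lemma 9 shows that it is a parity step with $E_i=\{x,y\}$.

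Otherwise, take $c\in K_i$. By Lemma 2(i), $\tau(c^x)<i$, and $\tau(c^x)$ is a 0-step. The concept $c'=(c^x)^y$ has the other parity on the triple and has $(x,y)=(0,\beta)$. Hence $j=\tau(c')$ is not an $x$-step, and $j\ne i$.

By Lemma 2(i), every pattern ending at $\min(i,j)$ mentions $x$ or $y$. This step is not a parity step of another triple, since other triples avoid $x$ and $y$. So it serves $y$. If $j<i$, then $j\in J_\beta$, although $c'$ satisfies $e$. Therefore $i$ serves $y$. We have found at least $4-\kappa$ such steps.

*The last two units.* The leader no longer needs the 2 units from its fifth step. If all parity steps of the triple have $|E_i|=3$, each private follower has at least 5 units, and we give each one more.

Otherwise, name the followers so that some parity step has $E_i=\{x,y\}$. Then $z$ is not poor, and initially it received at most 6 from these parity steps. If $z$ is private, it already has enough.

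Suppose $y$ is private. If $\kappa=1$, it has at least 4 units by the bound above. If $\kappa=2$, the only parity steps with $|E_i|=3$ give $y$ different labels. By Lemma 9(ii), $y$ is then not poor, so it has at least $12-8=4$ units from non-parity steps. In both cases, give it the leader's 2 spare units.

Every instance now has at least 12 units. Hence $6n\ge12m$. ∎
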